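# The Trade-off between Makespan and Local Objectives on Unrelated Parallel Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kumar, Marathe, Parthasarathy and Srinivasan asked whether linear-algebraic rounding can help to round semidefinite programs. We answer this question for scheduling on unrelated parallel machines with a *local objective*: a weighted average of bounded payoffs, each depending on the types of the machines that receive a bounded number of jobs. For every fixed finite family of payoffs and every rational β ≥ 1, we identify a threshold α(β). Semidefinite rounding followed by linear-algebraic rounding gives makespan βT + O(p_max/ε) and expected value at least α(β)·OPT − ε, where OPT is the best value at makespan T. Under the Unique Games Conjecture, no larger ratio is attainable with makespan βT + O(p_max). For the cut objective, α(1+η) = 1/2 + η²/2 − O(η⁴). Under the same conjecture, our reduction also gives hardness factors for classical objectives, each up to an arbitrarily small loss: (13+√17)/16 > 1.07 for weighted completion time, √(9/8) for the L₂ norm of the loads, 6/5 for maximum generalized assignment, and 8/7 for budgeted allocation.

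## 1 Introduction

In scheduling on *unrelated parallel machines*, each job j must be assigned to one machine i, where it takes time $p_{i,j}$. A fractional assignment can be rounded so that each machine's load grows by at most one job [18, 25]. Kumar, Marathe, Parthasarathy and Srinivasan [17] gave a randomized linear-algebraic algorithm of this kind, SchedRound, and used it to combine the makespan with other objectives. They closed by asking whether such methods could help with semidefinite programs. The obstacle is that hyperplane rounding [9] gains its advantage by moving far from the fractional solution, and such a move can overload the machines.

We determine how much of this advantage survives a given load budget. Fix integers q, k ≥ 2 and a finite family Λ of rational payoff functions $f:[q]^k\to[0,1]$, not all identically zero. Each machine has a *type* in [q], such as its site or its architecture. A *local objective* is a list of terms c. Each term has a weight $w_c\ge0$, a payoff $f_c\in\Lambda$, and k distinct jobs $j_1,\dots,j_k$, and the weights sum to 1. The value of a schedule σ is

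$$\sum_c w_c\, f_c\big(\mathrm{type}(\sigma(j_1)),\dots,\mathrm{type}(\sigma(j_k))\big).$$

Let OPT(T) be the largest value of a schedule of makespan at most T; we assume that such a schedule exists. Let $p_{\max}$ be the largest processing time that is at most T.

Our lower bounds assume the Unique Games Conjecture (UGC) [15]. A proof of it has recently been announced [21], given which they are NP-hardness results. We have three applications.

**(i) The trade-off for every local objective.** Section 2.1 defines a number $\alpha_\Lambda(\beta)$ by a variational formula. For fixed Λ, rational β ≥ 1 and ε > 0, we obtain in polynomial time a schedule with

$$\text{makespan}\le\beta T+\lceil k^2/\epsilon\rceil\,p_{\max},\qquad \mathbf E[\text{value}]\ge\alpha_\Lambda(\beta)\,\mathrm{OPT}(T)-\epsilon$$

(Theorem 2.3). Under the UGC, no larger ratio can be guaranteed with makespan $\beta T+Cp_{\max}$, for any constant C, even for unit jobs (Theorem 3.4). Thus one relaxation and one kind of rounding are optimal along the whole trade-off. Because of the additive term, β is the actual makespan factor only when jobs are small relative to T.

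**(ii) Separating pairs of jobs.** Suppose there are two machine types, and a term pays 1 when its two jobs receive different types. For this *cut objective*, Theorem 4.2 shows that

$$\frac{1+\eta^2}2-\frac32\eta^4\le\alpha_{\rm cut}(1+\eta)\le\frac{1+\eta^2}2\qquad(0\le\eta\le1).$$

It also shows that $\alpha_{\rm cut}(\beta)\ge(1-2/\beta)\,\alpha_{GW}$ for β ≥ 2, where $\alpha_{GW}\approx0.878$ is the Goemans–Williamson constant.

**(iii) Hardness for the classical objectives.** Under the UGC, it is NP-hard to achieve any constant factor smaller than those below (Theorems 5.2 and 5.3). The instances have only two job sizes, and a job has the same size on all machines eligible for it.

| Objective | Earlier hardness | This paper |
|---|---|---|
| Weighted completion time | APX-hard [10] | (13+√17)/16 ≈ 1.070 |
| L₂ norm of the loads | APX-hard [4] | √(9/8) ≈ 1.061 |
| Maximum generalized assignment | 11/10 [7]; about 1.12 under the UGC [27] | 6/5 |
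| Budgeted allocation | 16/15 [7]; about 1.07 under the UGC [27] | 8/7 |

These four bounds do not match the known algorithms. For instance, weighted completion time has a (1.3168+ε)-approximation [26], and the L₂ norm has a (√(4/3)+ε)-approximation [11]. When weights equal processing times, as in our instances, weighted completion time has a 1.21-approximation [14].

The closest predecessor of (i) is Raghavendra's theorem [22, 23] that, under the UGC, semidefinite programming is optimal for constraint satisfaction without side constraints. We follow its correspondence between rounding schemes and dictatorship tests. Extensions to one or a few global constraints appear in [1, 3, 8, 19, 24]. Here the number of load constraints is unbounded, and each job also chooses among the machines of a type. Bansal [5] combined load error O(p_max) with concentration for linear functions. At β = 1 our threshold reduces to the *correlation gap* [2] of Λ. Viswanathan [27] introduced dictatorship tests for allocation problems.

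**Our approach in brief.** The relaxation gives each job a distribution ν over types. Using Gaussian projections, we replace ν by a distribution y with y ≤ βν coordinate-wise. This multiplies each fractional load by at most β. We then split the jobs into random batches and run SchedRound separately on each.

The condition y ≤ βν looks wasteful, because it ignores cancellation between jobs on one machine. The main step is to show that it cannot be avoided. We place jobs and machines at the points of $[q]^R$, and let a job move to any point that differs from its own in one coordinate. A dictator function uses these moves to fit exactly. A function without influential coordinates gains almost nothing from them, so after smoothing it must obey y ≤ βν up to a small average error (Lemma 3.3).

Section 2 presents the algorithm, and Section 3 proves its optimality. Sections 4 and 5 give applications (ii) and (iii). We conclude in Section 6, and leave two routine proofs to the Appendix.

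## 2 The Main Rounding Algorithm

Let Δ be the set of distributions on [q]. For $y^1,\dots,y^k\in\Delta$, let $F_f(y^1,\dots,y^k)$ be the expectation of f on independent samples from these distributions. Changing one argument changes $F_f$ by at most the total variation distance moved. For ν ∈ Δ, put

$$B_\beta(\nu)=\{y\in\Delta:\ y(a)\le\beta\nu(a)\text{ for all }a\}.$$

Any y ∈ Δ can be moved into $B_\beta(\nu)$ by removing its excess over βν and placing that mass where there is room. The total variation distance moved is

$$\sum_a\big(y(a)-\beta\nu(a)\big)_+. \tag{1}$$

### 2.1 The threshold

Let $\Delta_N$ be the set of distributions whose entries are positive multiples of 1/N. An *N-configuration* is a pair (f, μ). Here f ∈ Λ, and μ is a distribution on $[q]^k$ that gives every point probability at least 1/N and has marginals $\nu^1,\dots,\nu^k\in\Delta_N$. These pairs form a compact set. An *N-template* θ is a Borel probability measure on this set, and

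$$\mathrm{val}(\theta)=\mathbf E_{(f,\mu)\sim\theta}\ \mathbf E_{a\sim\mu}[f(a)].$$

Write $e_1,\dots,e_q$ for the unit vectors of $\mathbb R^q$. Let $\Gamma_\mu$ be the centered Gaussian distribution on $(\mathbb R^q)^k$ with the same covariance as $(e_{a_1},\dots,e_{a_k})$ for a ∼ μ.

A *β-scheme* φ consists of an integer R and continuous maps $\phi_\nu:(\mathbb R^q)^R\to B_\beta(\nu)$, one for each $\nu\in\Delta_N$. Its value on θ is

$$\mathrm{rnd}(\theta,\phi)=\mathbf E_{(f,\mu)\sim\theta}\ \mathbf E_g\big[F_f(\phi_{\nu^1}(g^1),\dots,\phi_{\nu^k}(g^k))\big],$$

where $(g^1_r,\dots,g^k_r)$, for r = 1, …, R, are independent samples from $\Gamma_\mu$. Define

$$\mathrm{best}_\beta(\theta)=\sup_\phi\mathrm{rnd}(\theta,\phi),\qquad \alpha_\Lambda(\beta)=\inf_{N,\ \theta:\ \mathrm{val}(\theta)>0}\frac{\mathrm{best}_\beta(\theta)}{\mathrm{val}(\theta)}. \tag{2}$$

We often abbreviate this to α. Templates concentrated near the largest payoff show that α ≤ 1. Since $B_1(\nu)=\{\nu\}$, the value $\alpha_\Lambda(1)$ is the infimum of $F_f(\nu^1,\dots,\nu^k)/\mathbf E_\mu[f]$, which is the correlation gap.

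The next lemma is a compactness argument, in the spirit of the universal rounding schemes of [6, 23].

**Lemma 2.1** *For every N and δ > 0 there is a finite list of β-schemes such that every N-template θ has* $\mathrm{rnd}(\theta,\phi)>\alpha\,\mathrm{val}(\theta)-\delta$ *for some φ on the list.*

**Proof:** Fix φ. A sample from $\Gamma_\mu$ is a standard Gaussian multiplied by the square root of a covariance matrix, and that square root is continuous in μ. The marginals of μ are locally constant on the set of configurations. By dominated convergence, the inner expectation in rnd is therefore continuous in the configuration.

Hence rnd(·, φ) and val are weakly continuous, and the templates satisfying the stated inequality form an open set. By (2), these open sets cover the space of N-templates as φ varies. That space is compact, so finitely many of them cover it. □

We replace each listed scheme by a step function with a finite rational description and values in the same sets $B_\beta(\nu)$. By uniform approximation on a large ball, this costs at most another δ. The resulting table depends only on Λ, β, N and δ, and is built into the algorithm. We claim no bound on its size.

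### 2.2 The algorithm

Our relaxation has assignment variables $x_{i,j}\ge0$, a distribution $\mu_c$ on $[q]^k$ for each term, and a matrix Z indexed by pairs (job, type). Write $\nu_j(a)=\sum_{i:\,\mathrm{type}(i)=a}x_{i,j}$. We maximize $\sum_cw_c\mathbf E_{\mu_c}[f_c]$ subject to:

- **(S1)** $\sum_ix_{i,j}=1$ for all j, $\sum_jp_{i,j}x_{i,j}\le T$ for all i, and $x_{i,j}=0$ if $p_{i,j}>T$.
- **(S2)** The marginals of $\mu_c$ are the distributions $\nu_j$ of the jobs of c. The submatrix of Z on these jobs is the second-moment matrix of $(e_{a_1},\dots,e_{a_k})$ for $a\sim\mu_c$.
- **(S3)** $Z\succeq\boldsymbol\nu\boldsymbol\nu^{\top}$, where $\boldsymbol\nu$ is the vector of all the $\nu_j(a)$.

By the Schur complement, (S3) is a linear matrix inequality. Every schedule of makespan at most T gives a feasible solution of the same value. As usual, we suppress the arbitrarily small numerical errors in solving the program and sampling Gaussians.

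We need just one fact about SchedRound [17, Lemmas 2.2 and 2.3], which also follows from [25]. It rounds a fractional assignment x′ in polynomial time, sending job j to machine i with probability $x'_{i,j}$. With probability 1, the load of each machine i exceeds its fractional load by at most $\max\{p_{i,j}:x'_{i,j}>0\}$.

**Lemma 2.2** *Suppose x satisfies (S1), and $y_j\in B_\beta(\nu_j)$ for every job j. For every fixed integer K ≥ 1, we can sample in polynomial time a schedule of makespan at most $\beta T+Kp_{\max}$ and expected value at least*

$$\sum_cw_cF_{f_c}(y_{j_1},\dots,y_{j_k})-\frac{k^2}{2K}.$$

**Proof:** For a machine i of type a, set $x'_{i,j}=x_{i,j}\,y_j(a)/\nu_j(a)$, with 0/0 = 0. This is a fractional assignment with type distributions $y_j$, and x′ ≤ βx.

Place each job independently and uniformly in one of K batches, and run SchedRound independently on each batch. Summing the K load guarantees gives the makespan bound. The jobs of a term lie in distinct batches with probability at least $1-k^2/(2K)$. In that event their types are independent, with distributions $y_j$. □

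**Theorem 2.3** *Fix Λ, a rational β ≥ 1, and ε > 0. There is a randomized polynomial-time algorithm that, given an instance and a feasible target T, returns a schedule of expected value at least $\alpha_\Lambda(\beta)\,\mathrm{OPT}(T)-\epsilon$. Its makespan is at most $\beta T+\lceil k^2/\epsilon\rceil p_{\max}$ with probability 1.*

**Proof:** Take a rational δ with $0<\delta\le\epsilon/(2(k+k\beta+2))$ and δ < 1, and an integer $N\ge(2q/\delta)^k$. Solve the relaxation. A job that occurs in no term keeps $y_j=\nu_j$. We treat the other jobs in three steps.

**Step 1: forming a template.** Choose $\nu'_j\in\Delta_N$ with

$$\nu'_j(a)\ge(1-\delta)\nu_j(a)+\delta/(2q)\quad\text{for all }a.$$

This is possible because the right-hand sides sum to 1 − δ/2, and rounding them up to multiples of 1/N adds at most q/N ≤ δ/2. Thus $\nu'_j=(1-\delta)\nu_j+\delta\kappa_j$, for a distribution $\kappa_j$ whose entries are at least 1/(2q).

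Obtain $\mu'_c$ from $\mu_c$ by replacing the type of each job j, independently with probability δ, by a sample from $\kappa_j$. Every point now has probability at least $(\delta/2q)^k\ge1/N$, so $(f_c,\mu'_c)$ is an N-configuration. Giving it weight $w_c$ defines a template θ with val(θ) ≥ OPT(T) − kδ.

**Step 2: sampling the Gaussians.** Step 1 multiplies the covariance between distinct jobs of a term by (1−δ)². Let $\Sigma_j$ and $\Sigma'_j$ be the covariance matrices of $e_a$ for $a\sim\nu_j$ and $a\sim\nu'_j$. The law of total covariance gives $\Sigma'_j\succeq(1-\delta)^2\Sigma_j$.

Sample a centered Gaussian with covariance $(1-\delta)^2(Z-\boldsymbol\nu\boldsymbol\nu^\top)$. To the block of each job j, add an independent centered Gaussian with covariance $\Sigma'_j-(1-\delta)^2\Sigma_j$. The blocks of the jobs of each term c now have joint distribution $\Gamma_{\mu'_c}$. Taking R independent repetitions gives each job an input $g^j\in(\mathbb R^q)^R$.

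**Step 3: rounding.** For each scheme in the table, carry out Step 2 and compute $y_j=\phi_{\nu'_j}(g^j)$. Keep the outcome with the largest value of $\sum_cw_cF_{f_c}$. By Lemma 2.1, this value has expectation at least α·val(θ) − 2δ.

We have $y_j\le\beta\nu_j+\beta\delta\kappa_j$. By (1), moving every $y_j$ into $B_\beta(\nu_j)$ loses at most kβδ. Now apply Lemma 2.2 with $K=\lceil k^2/\epsilon\rceil$. The expected value is at least

$$\alpha\,\mathrm{OPT}(T)-(k+2+k\beta)\delta-\epsilon/2\ \ge\ \alpha\,\mathrm{OPT}(T)-\epsilon.\qquad\square$$

## 3 Optimality of the Algorithm

### 3.1 Standard tools

Give $[q]^R$ the product measure $\nu^R$, where ν has full support. Let $\mathbf E_r$ denote averaging over coordinate r. Put $D_rh=h-\mathbf E_rh$, and define the *influence* $\mathrm{Inf}_r(h)=\|D_rh\|_2^2$. The operator $\mathcal N_\rho$ averages a function over independent resampling of each coordinate with probability 1 − ρ. It is self-adjoint and commutes with $D_r$.

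Given γ ∈ (0,1), write $\tilde h=\mathcal N_{1-\gamma}h$. A *noisy copy* of a point resamples each coordinate with probability γ. We use two facts from [20, Chapters 8 and 10].

- For [0,1]-valued h, $\sum_r\mathrm{Inf}_r(\mathcal N_\rho h)\le\max_n n\rho^{2n}\le1/(1-\rho^2)$.
- (Hypercontractivity.) For each ρ < 1 there is an s > 2, depending only on ν and ρ, such that $\|\mathcal N_\rho h\|_s\le\|h\|_2$ for all R and h.

Every function of $\omega\in[q]^R$ is a multilinear polynomial in the blocks $e_{\omega_r}-\nu$, r = 1, …, R. We use the following form of the invariance principle [12, Section 3].

**Lemma 3.1 ([12])** *For all q, k, N, γ and L there is a τ > 0 such that the following holds for every R. Let μ give each point of $[q]^k$ probability at least 1/N. Let $H_1,\dots,H_k:[q]^R\to\Delta$, where the domain of $H_l$ carries the product of the l-th marginal of μ. Suppose every component of every $\tilde H_l$ has all influences at most τ, and let $P_l$ be the polynomial of $\tilde H_l$. Then every L-Lipschitz function $\Psi:(\mathbb R^q)^k\to\mathbb R$ satisfies*

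$$\Big|\mathbf E_{\omega\sim\mu^R}\Psi\big(\tilde H_1(\omega^1),\dots,\tilde H_k(\omega^k)\big)-\mathbf E_{g\sim\Gamma_\mu^R}\Psi\big(P_1(g^1),\dots,P_k(g^k)\big)\Big|\le\gamma.$$

A *unique game* is a bipartite multigraph with a permutation $\pi_e$ of [R] on each edge e = (u,v). A labeling ℓ satisfies e if $\ell(v)=\pi_e(\ell(u))$. The UGC states that for every ζ > 0 there is an R for which the following two cases are NP-hard to distinguish:

- some labeling satisfies at least a 1 − ζ fraction of the edges;
- no labeling satisfies more than a ζ fraction of the edges.

We always sample a left vertex u in proportion to its degree. For $\omega\in[q]^R$, let $\pi_e\omega$ be the point whose coordinate $\pi_e(r)$ equals $\omega_r$. The next lemma is the usual decoding argument [16], and is proved in the Appendix.

**Lemma 3.2** *Suppose each right vertex v carries functions $h_{v,t}:[q]^R\to[0,1]$ for t = 1, …, d, where the product measure may depend on t. Let $H_{u,t}(\omega)$ be the average of $h_{v,t}(\pi_e\omega)$ over the edges e = (u,v) at u. Suppose no labeling satisfies more than a ζ fraction of the edges, where $\zeta<\gamma^2\tau^2/(4d)$. Then, with probability at least 1 − γ over u, all influences of all the $\tilde H_{u,t}$ are at most τ.*

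### 3.2 Moving by one coordinate

Call two points *neighbors* if they differ in at most one coordinate. Let $g^+(\omega)$ be the maximum of g over the neighbors of ω. We say that $h:[q]^R\to[0,1]$ is *b-spread* if

$$\mathbf E[hg]\le b\,\mathbf E[g^+]\quad\text{for every }g\ge0. \tag{3}$$

Permuting coordinates and averaging both preserve this property.

Inequality (3) holds whenever the mass of h can be moved to neighboring points so that its density is at most b everywhere. For example, the indicator of $\omega_r=a$ is ν(a)-spread, although it takes the value 1. Our key lemma says that, after smoothing, such an excess requires an influential coordinate. Its use of hypercontractivity follows Kahn, Kalai and Linial [13].

**Lemma 3.3** *For every ν of full support and every γ ∈ (0,1), there is a τ > 0 such that the following holds for all R and b ≥ 0. If h is b-spread and all influences of $\tilde h$ are at most τ, then $\mathbf E[(\tilde h-b)_+]\le\gamma$.*

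**Proof:** We may assume b < 1. Put $\psi=(\tilde h-b)_+$ and $g=\tilde\psi\ge0$. Self-adjointness and (3) give

$$\mathbf E[\psi^2]=\mathbf E[(\tilde h-b)\psi]=\mathbf E[hg]-b\,\mathbf E[g]\le\mathbf E[g^+-g]. \tag{4}$$

Let $\rho=\sqrt{1-\gamma}$, let s > 2 be its hypercontractive exponent, and let $\lambda=\min_a\nu(a)$. Suppose ω′ differs from ω only in coordinate r. Then $g(\omega')-g(\omega)=D_rg(\omega')-D_rg(\omega)$. Each of the last two terms has absolute value at most $(\lambda^{-1}\mathbf E_r|D_rg|^s)^{1/s}$, evaluated at ω. Bounding the maximum over r by a sum, we get

$$\mathbf E[(g^+-g)^s]\le\frac{2^s}{\lambda}\sum_r\|D_rg\|_s^s\le\frac{2^s}{\lambda}\sum_r\mathrm{Inf}_r(\mathcal N_\rho\psi)^{s/2}. \tag{5}$$

The second inequality applies hypercontractivity to $D_rg=\mathcal N_\rho(D_r\mathcal N_\rho\psi)$.

The map $t\mapsto(t-b)_+$ is 1-Lipschitz, so it does not increase conditional variances. Hence

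$$\mathrm{Inf}_r(\mathcal N_\rho\psi)\le\mathrm{Inf}_r(\psi)\le\mathrm{Inf}_r(\tilde h)\le\tau.$$

The influences of $\mathcal N_\rho\psi$ also sum to at most 1/γ. So the right-hand side of (5) is at most $2^s\tau^{(s-2)/2}/(\lambda\gamma)$. Choose τ to make this at most $\gamma^{2s}$. Then (4) and Jensen's inequality give $\mathbf E[\psi^2]\le\gamma^2$, and so $\mathbf E[\psi]\le\gamma$. □

### 3.3 The reduction

**Theorem 3.4** *Assume the UGC, and fix Λ, β ≥ 1 and ε > 0. There are constants c, γ > 0 such that, for every fixed integer T ≥ 1, it is NP-hard to distinguish*

$$\mathrm{OPT}(T)\ge c\qquad\text{from}\qquad\mathrm{OPT}((\beta+\gamma)T)<(\alpha_\Lambda(\beta)+\epsilon)\,c.$$

*This holds even when all $p_{i,j}\in\{1,\infty\}$.*

Taking T ≥ C/γ shows that it is hard to exceed the ratio $\alpha_\Lambda(\beta)$ with makespan $\beta T+Cp_{\max}$.

**Proof:** Choose an N-template θ with val(θ) > 0 and $\mathrm{best}_\beta(\theta)\le(\alpha+\epsilon/2)\,\mathrm{val}(\theta)$. Let γ be small compared with ε·val(θ). Then choose τ as in Lemmas 3.1 and 3.3, for all $\nu\in\Delta_N$. Finally choose ζ ≤ γ as in Lemma 3.2, with $d=q|\Delta_N|$. Below, the constants in O(γ) depend only on q and k.

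**Jobs and machines.** Take a unique game with this ζ, and let D be a large constant multiple of $TN^{R+1}$. For each $\nu\in\Delta_N$, right vertex v and point $\omega\in[q]^R$, create:

- a group J(ν,v,ω) of $D\deg(v)\,\nu^R(\omega)$ unit jobs;
- for each type a, a group M(ν,v,ω,a) of $\nu(a)\,|J(\nu,v,\omega)|/T$ machines of type a.

A job of J(ν,v,ω) may run on M(ν,v,ω′,a) for any type a and any neighbor ω′ of ω.

**Terms.** The terms and their weights are given by the following experiment.

1. Sample (f, μ) from θ, and $(\omega^1,\dots,\omega^k)$ from $\mu^R$.
2. Sample u, and independent uniform edges $e_l=(u,v_l)$ at u for l = 1, …, k.
3. Independently for each l, take a noisy copy $\hat\omega^l$ of $\omega^l$ under $\nu^l$, and a uniform job of $J(\nu^l,v_l,\pi_{e_l}\hat\omega^l)$. Apply f to these k jobs.

For large D, a job is repeated with probability at most γ. We condition on no repetition, and round the constantly many probabilities of $(f,\nu^1,\dots,\nu^k,\omega^1,\dots,\omega^k)$ to rationals. This changes the value of any schedule by O(γ), so we may analyze the original experiment. The instance has polynomial size.

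**Completeness.** Suppose ℓ satisfies a 1 − ζ fraction of the edges. Given v, put r = ℓ(v). Send J(ν,v,ω) to the groups M(ν,v,ω′,a) for which $a=\omega_r$ and ω′ agrees with ω outside coordinate r. At load T, these groups have total capacity

$$\nu(a)\,D\deg(v)\prod_{r'\ne r}\nu(\omega_{r'})=|J(\nu,v,\omega)|.$$

Each machine group serves exactly one job group, so we obtain a schedule of makespan T.

With probability at least 1 − k(ζ+γ), all the $e_l$ are satisfied and the noise leaves coordinate ℓ(u) untouched. The sampled jobs then have types $(\omega^1_{\ell(u)},\dots,\omega^k_{\ell(u)})$, a tuple with distribution μ. So the value is at least val(θ) − O(γ). We take c to be a rational lower bound of this form.

**Soundness.** Suppose no labeling satisfies more than a ζ fraction of the edges. Take a schedule of makespan at most (β+γ)T. Let $h_{v,\nu,a}(\omega)$ be the fraction of J(ν,v,ω) that it places on type a.

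For g ≥ 0, a job from ω that runs at ω′ has $g(\omega)\le g^+(\omega')$. The group M(ν,v,ω′,a) holds at most $(\beta+\gamma)\nu(a)|J(\nu,v,\omega')|$ jobs. Summing over the jobs placed on type a shows that $h_{v,\nu,a}$ is (β+γ)ν(a)-spread. So are the averages $H_{u,\nu,a}$ of Lemma 3.2.

Write $H_{u,\nu}=(H_{u,\nu,a})_a$, which takes values in Δ. The choices for different l are independent given u and step 1. The value of the schedule is therefore

$$\mathbf E_u\ \mathbf E_{(f,\mu)}\ \mathbf E_\omega\Big[F_f\big(\tilde H_{u,\nu^1}(\omega^1),\dots,\tilde H_{u,\nu^k}(\omega^k)\big)\Big]. \tag{6}$$

By Lemma 3.2, with probability at least 1 − γ the vertex u has all influences at most τ. Fix such a u. Lemma 3.3 gives

$$\mathbf E\sum_a\big(\tilde H_{u,\nu,a}-\beta\nu(a)\big)_+\le(q+1)\gamma.$$

Let $\Pi_\nu$ be Euclidean projection onto the convex set $B_\beta(\nu)$. By (1), applying $\Pi_{\nu^l}$ to the l-th argument in (6), for every l, changes the inner expectation by O(γ).

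The function $\Psi(y^1,\dots,y^k)=F_f(\Pi_{\nu^1}y^1,\dots,\Pi_{\nu^k}y^k)$ is Lipschitz, with a constant depending only on q and k. Let $P_\nu$ be the polynomial of $\tilde H_{u,\nu}$. The maps $\phi_\nu=\Pi_\nu\circ P_\nu$ form a β-scheme. By Lemma 3.1, the contribution of u to (6) is at most

$$\mathrm{rnd}(\theta,\phi)+O(\gamma)\le\mathrm{best}_\beta(\theta)+O(\gamma).$$

The remaining vertices u add at most γ. The value is thus at most (α+ε/2)·val(θ) + O(γ), which is less than (α+ε)c for small γ. □

## 4 Separating Pairs of Jobs

We now evaluate (2) for the cut objective, writing the types as ±1. In a configuration, let b and b′ be the means of the two types, and let ρ be the mean of their product. The configuration has value (1−ρ)/2. Put

$$m=\max(|b|,|b'|),\qquad t=\frac{bb'-\rho}{\sqrt{(1-b^2)(1-b'^2)}}\in[-1,1].$$

The following calculation is proved in the Appendix.

**Lemma 4.1** *(a)* $1-bb'\ge\frac{1+m^2}2(1-\rho)$. *(b) For 0 ≤ η ≤ 1,*

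$$1-bb'+\eta^2(1-|b|)(1-|b'|)\frac2\pi\arcsin t\ \ge\ \Big(\frac{1+\eta^2}2-\frac32\eta^4\Big)(1-\rho).$$

**Theorem 4.2** *For 0 ≤ η ≤ 1,*

$$\frac{1+\eta^2}2-\frac32\eta^4\le\alpha_{\rm cut}(1+\eta)\le\frac{1+\eta^2}2.$$

*For β ≥ 2, $\alpha_{\rm cut}(\beta)\ge(1-2/\beta)\,\alpha_{GW}$.*

**Proof:** For the upper bound, take one configuration with b = b′ = 0, and let ρ tend to −1. Every output of a (1+η)-scheme has mean in [−η, η]. The pair is thus separated with probability at most (1+η²)/2, while the value of the configuration tends to 1.

For the lower bounds we may use sign functions, which are almost-everywhere limits of continuous maps. We may also use random mixtures of schemes. Neither can exceed $\mathrm{best}_\beta$. Take R = 1, and let ξ = g(+1) − g(−1). The two variables ξ of a configuration have variances 1 − b² and 1 − b′², and covariance ρ − bb′.

For β = 1 + η, output the distribution with mean $b+\eta(1-|b|)\,\mathrm{sgn}\,\xi$. This changes each probability by $\eta\min_a\nu(a)$, so the output lies in $B_\beta(\nu)$. The product of the two signs has mean −(2/π) arcsin t. Twice the separation probability is therefore the left-hand side of Lemma 4.1(b), which proves the first lower bound.

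For β ≥ 2, call ν *balanced* if both entries are at least 1/β. In that case $B_\beta(\nu)=\Delta$. Sample a common standard Gaussian $\xi_0$. For balanced ν, output the type $\mathrm{sgn}(\xi_0)\,\mathrm{sgn}(b\xi_0+\xi)$. Otherwise output ν itself. Recall from [9] that $(\arccos z)/\pi\ge\alpha_{GW}(1-z)/2$ for all z ∈ [−1,1].

If both marginals are balanced, the separation probability is $(\arccos\rho)/\pi\ge\alpha_{GW}(1-\rho)/2$. Otherwise one output is constant, and m ≥ 1 − 2/β. The same inequality shows that each type a is output with probability at least $\alpha_{GW}\,\nu(a)$. The separation probability is then at least $\alpha_{GW}(1-bb')/2$. Lemma 4.1(a) and (1+m²)/2 ≥ m complete the proof. □

## 5 Weighted Completion Time, L_p Norms, and Generalized Assignment

We now apply Lemma 3.3 to the set of machines that receive a large job.

**Lemma 5.1** *Assume the UGC, and fix ε > 0. Consider m machines, m/2 large jobs with sets of eligible machines, and a distribution w on ordered pairs of machines whose two marginals are uniform. It is NP-hard to distinguish the following cases.*

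- **Yes:** *The large jobs can be placed on distinct machines so that a pair drawn from w has exactly one occupied machine with probability at least 1 − ε.*
- **No:** *Place any subset of the large jobs, allowing several on one machine. If (1/2 − d)m machines are occupied, then both machines of a pair drawn from w are occupied with probability at least 1/4 − d − ε.*

**Proof:** Let q = 2, let ν be uniform, and take a rational γ with 0 < γ ≤ ε/4 and γ < 1. Choose τ from Lemma 3.3, and ζ ≤ γ from Lemma 3.2 with one function per vertex.

For each right vertex v and each $\omega\in\{0,1\}^R$, create 2 deg(v) machines and deg(v) large jobs. A job at (v,ω) is eligible for the machines at (v,ω′), for every neighbor ω′ of ω.

To sample from w, take u, two independent edges $e_l=(u,v_l)$ at u, and a uniform point ω. Let $\omega^1$ and $\omega^2$ be independent noisy copies of ω and of its complement $\bar\omega$. For l = 1, 2, choose a uniform machine at $(v_l,\pi_{e_l}\omega^l)$. Both marginals are uniform.

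Given a labeling ℓ that satisfies a 1 − ζ fraction of the edges, move each job at (v,ω) by setting coordinate ℓ(v) to 1. This fills the machines with $\omega_{\ell(v)}=1$, with one job each. Exactly one machine of the pair is occupied with probability at least 1 − 2γ − 2ζ ≥ 1 − ε.

In the other case, let $h_v(\omega)$ be the occupied fraction of the machines at (v,ω). Charge each occupied machine to one of its jobs. Each point has half as many jobs as machines, so $h_v$ is ½-spread. So are the averages $H_u$.

Put $Y=\tilde H_u(\omega)$ and $Y'=\tilde H_u(\bar\omega)$, with u and ω random. These have the same distribution, with mean ½ − d. Lemmas 3.2 and 3.3 give $\mathbf E(Y-\frac12)_+\le2\gamma$. Also,

$$YY'\ge\tfrac14-\tfrac12(\tfrac12-Y)_+-\tfrac12(\tfrac12-Y')_+.$$

Both machines are therefore occupied with probability

$$\mathbf E[YY']\ge\tfrac14-\mathbf E(\tfrac12-Y)_+=\tfrac14-d-\mathbf E(Y-\tfrac12)_+\ge\tfrac14-d-\epsilon.\qquad\square$$

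We complete the instance using a rational parameter V ∈ (0,1]. Large jobs have size 1. For each ordered pair (i,i′), add small jobs of size $m^{-3}$ that are eligible only for i and i′. Their total size is $Vm\,w(i,i')$, rounded down to a multiple of $m^{-3}$.

Each machine is eligible for small jobs of total size at most 2V. Rounding loses total size at most 1/m. We may assume m is large by taking disjoint copies, and we absorb this loss in the O(ε) terms below. Scaling by m³ makes all sizes integers.

**Theorem 5.2** *Assume the UGC. For each fixed p > 1, it is NP-hard to approximate the $L_p$ norm of the loads within any constant smaller than*

$$\max_{0<V\le1}\left(\frac{(1+V/2)^p+(3V/2)^p}{1+(2V)^p}\right)^{1/p}.$$

*For p = 2, the choice V = 1/4 gives √(9/8). It is also NP-hard to approximate weighted completion time within any constant smaller than (13+√17)/16, even when each job's weight equals its size.*

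**Proof:** Let $f(L)=L^p$. We bound the average of f over the machine loads.

In the Yes case, put each small job on an unoccupied machine whenever one is eligible. Unoccupied machines have load at most 2V. Occupied machines receive small jobs of total size at most εVm. So the average is at most

$$\tfrac12\big(f(1)+f(2V)\big)+O(\epsilon). \tag{7}$$

In the No case, put $a_0=3V/2$ and $a_1=1+V/2\ge a_0$. Let $\lambda_iL-c_i$ be the tangent to f at $a_i$. Bound f below by the tangent at $a_1$ on occupied machines, and by the tangent at $a_0$ on the others.

Up to O(εm), the total load is (½+V)m, and at least (½ + V(¼−d))m of it lies on occupied machines. Since $\lambda_1\ge\lambda_0$, the average of f is at least

$$\begin{aligned}&\lambda_0(\tfrac12+V)+(\lambda_1-\lambda_0)\big(\tfrac12+V(\tfrac14-d)\big)-(\tfrac12+d)c_0-(\tfrac12-d)c_1-O(\epsilon)\\&\qquad=\tfrac12\big(f(a_0)+f(a_1)\big)+d\,\big(c_1-c_0-V(\lambda_1-\lambda_0)\big)-O(\epsilon).\end{aligned} \tag{8}$$

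We have d ≥ 0, because there are only m/2 large jobs. Comparing the two tangents at $a_0$ gives $c_1-c_0\ge a_0(\lambda_1-\lambda_0)\ge V(\lambda_1-\lambda_0)$. The term in d is therefore nonnegative. Comparing (7) with (8), and letting ε tend to 0, proves the claim for $L_p$ norms.

When weights equal sizes, the optimal weighted completion time of an assignment with loads $L_i$ is $\frac12\sum_iL_i^2+\frac12\sum_jp_j^2$. Here $\sum_jp_j^2=m/2+o(m)$. So (7) and (8) with p = 2 give a gap arbitrarily close to

$$\frac{1+(1+V/2)^2+(3V/2)^2}{2+4V^2}=\frac{2+V+\frac52V^2}{2+4V^2}.$$

As V tends to (√17−3)/4, this tends to (13+√17)/16. □

In *maximum generalized assignment*, machines have capacities, and we maximize the total profit of the jobs that we assign. In *budgeted allocation*, we maximize the sum over machines of the smaller of the machine's load and its budget.

**Theorem 5.3** *Assume the UGC. It is NP-hard to approximate maximum generalized assignment within any constant smaller than 6/5. It is NP-hard to approximate budgeted allocation within any constant smaller than 8/7.*

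**Proof:** Take V = ½, and set all capacities and budgets to 1. Ineligible assignments earn nothing. A large job earns 1. A small job earns κ times its size, where κ = 2 for generalized assignment and κ = 1 for budgeted allocation.

In the Yes case, each unoccupied machine has room for all of its eligible small jobs. The value per machine is at least ½ + κ/2 − O(ε).

In the No case, an occupied machine earns 1 and gains nothing from small jobs. Since κ ≤ 2 and d ≥ 0, the value per machine is at most

$$\tfrac12-d+\tfrac\kappa2\big(\tfrac34+d+\epsilon\big)\le\tfrac12+\tfrac{3\kappa}8+\epsilon.$$

The ratio of the two bounds tends to 6/5 for κ = 2, and to 8/7 for κ = 1. □

## 6 Conclusions

For local objectives, semidefinite rounding and linear-algebraic rounding combine through one condition: no probability may grow by more than the permitted load factor. Under the UGC, the resulting trade-off is optimal, up to the additive terms in Theorem 2.3. It would be interesting to find the threshold when the additive load error is limited to a single job, and to close the gaps in application (iii).

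We have not improved the (3/2, 2) bound for weighted completion time and makespan stated in [17]. Its proof appears to need repair, because Lemma 3.1 of [17] fails on the following instance. Split three jobs of weights (5,5,1) equally between two machines, on which their sizes are (1,1,1) and (1,3,2). The first step of SchedRound must change the first machine's fractions by ±(¼, ¼, −½). This raises the expectation of that machine's potential, $5x_1x_2+x_3(x_1+x_2)$, by 1/16, whereas the lemma asserts that it cannot rise. None of our results uses that lemma.

## Appendix

## A Proofs of Auxiliary Results

**Proof (for Lemma 3.2):** Give v the list of coordinates that have influence at least τ/2 on some $\tilde h_{v,t}$. The influences of each such function sum to at most 1/γ, so the list has at most 2d/(γτ) entries. Label v by a uniform entry of its list, or arbitrarily if the list is empty.

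If $\mathrm{Inf}_r(\tilde H_{u,t})>\tau$ for some r and t, label u by r. Influence is convex, so the average of $\mathrm{Inf}_{\pi_e(r)}(\tilde h_{v,t})$ over the edges at u exceeds τ. Influences are at most 1. Hence $\pi_e(r)$ is on the list of v for at least a τ/2 fraction of these edges.

If such vertices u had probability more than γ, the expected fraction of satisfied edges would be at least

$$\gamma\cdot\frac\tau2\cdot\frac{\gamma\tau}{2d}>\zeta,$$

a contradiction. □

**Proof (for Lemma 4.1):** For (a), assume by symmetry that b = m and −m ≤ b′ ≤ m. The probability of the outcome (−1,−1) is nonnegative, so 1 − ρ ≤ 2 − m − b′. The ratio (1−mb′)/(2−m−b′) has derivative $(1-m)^2/(2-m-b')^2\ge0$ in b′. It is therefore at least its value at b′ = −m, which is (1+m²)/2.

For (b), put

$$I=1-bb',\qquad S=\sqrt{(1-b^2)(1-b'^2)},\qquad Q=(1-|b|)(1-|b'|).$$

Then 1 − ρ = I + tS and (1−m)² ≤ Q ≤ S. Also S ≤ I, because I² − S² = (b−b′)².

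If t ≤ 0, then (2/π) arcsin t ≥ t. The left-hand side of (b) is then at least I + tS = 1 − ρ, which suffices.

Now let t > 0, and put $u=\sqrt{1-t}$ and $z=\max(m/\sqrt2,\,u/2)$. We have

$$\frac I{1-\rho}\ge\frac1{1+t}\ge\frac12+\frac{u^2}4.$$

Together with (a), this gives I/(1−ρ) ≥ ½ + z².

Concavity of the sine gives $\sqrt2\sin(x/2)\ge2x/\pi$ on [0, π/2]. Taking x = arccos t yields (2/π) arcsin t ≥ 1 − u. Hence

$$Q\cdot\frac2\pi\arcsin t\ge(1-m)^2(1-u)\ge1-2m-u\ge1-2(1+\sqrt2)z.$$

Since 1 − ρ ≤ 2, the left-hand side of (b) divided by 1 − ρ is at least

$$\frac12+z^2+\frac{\eta^2}2-(1+\sqrt2)\eta^2z\ \ge\ \frac{1+\eta^2}2-\frac{(1+\sqrt2)^2}4\eta^4.$$

Finally, (1+√2)²/4 < 3/2. □
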